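# Consistent Modification of Similarities: Rates and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This report studies when a modification of a training similarity matrix carries over to test samples. The modified matrix may be any symmetric matrix with entries from a fixed finite set, and it is judged by any bounded loss on groups of $k$ i.i.d. samples. With $n$ training samples, a row-by-row extension is shown to raise the expected loss by at most $\tilde O(k^3n^{-1/4})$. The exponent $1/4$ is shown to be optimal, already for binary entries and $k=3$. For losses that depend only on finite-valued similarities, an inductive rule with polynomial sample size is also given.

As a consequence, if a dense graph property can be $\epsilon$-tested from $k$ random vertices, then the distance to it can be estimated within $2\epsilon$ from $\tilde O(k^{12}/\epsilon^4)$ vertices. The best general bound previously known to us is doubly exponential. Polynomial bounds also follow for hypergraphs of fixed uniformity and for nondeterministic testing. All bounds concern sample size, not running time.

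## 1 Introduction

A similarity matrix is often modified before a classifier uses it. Let $\Omega$ be the sample space, let $\psi$ be a similarity function on it, and let $S$ be the matrix of similarities among training samples $x_1,\ldots,x_n$. One may clip or flip the spectrum of $S$, keep only nearest neighbors, or repair violations of the triangle inequality. Each entry of the resulting matrix $\tilde S$ depends on the whole training set. The problem is to fill in the entries for test samples so that they are as good as the training entries.

Chen et al. [1] raised this problem for spectrum modifications. They pointed out that one really wants to modify the function $\psi$, and that training and test samples cannot be modified together when the test samples arrive later. They observed that the recomputation of Wu et al. [2] can be inconsistent, proposed a linear rule for clip and flip, and left optimality open. We study the worst-case price of consistency over all finite-valued modifications and all bounded losses on small groups. It is not evident that this price decays polynomially, because $\tilde S$ fits about $n^2/2$ free parameters to $n$ samples.

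We contribute three results: (1) the price has order $n^{-1/4}$, up to logarithmic factors, for every fixed group size $k\ge3$; (2) for losses determined by finite-valued similarities, a modified similarity function can be learned from polynomially many samples; and (3) testing and distance estimation have polynomially related sample sizes for all dense graph properties, which answers a question studied in [21–23].

Section 2 gives the setting and reviews earlier work. The upper and lower bounds are in Section 3, and the inductive rule is in Section 4. Section 5 treats graphs, and Section 6 lists open questions. Table 1 collects the notation.

**Table 1: Key Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\Omega,P$ | sample space, distribution | $\ell$ | loss on $k$ samples |
| $n$ | training set size | $\hat R_t,R$ | empirical risk, risk |
| $Q,q$ | set of modified values, its size | $V_n$ | expected optimum on $n$ samples |
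| $r$ | order ($2$ for matrices) | $V_\infty$ | limit of $V_n$ |
| $z,\tilde\psi$ | modification, modified function | $V^*$ | least risk of a function |

## 2 Modifications as Labels

### 2.1 Losses on Groups of Samples

Let $x_1,x_2,\ldots$ be i.i.d. from a distribution $P$ on a finite set $\Omega$. No bound will grow with $|\Omega|$, and a sample may include its class label. Let $Q$ be a set of $q\ge2$ values. Logarithms are natural, and $[t]=\{1,\ldots,t\}$.

A *modification of order $r$* of the first $t$ samples is a map $z$ from the $r$-element subsets of $[t]$ to $Q$. For $r=2$ it is the off-diagonal part of a symmetric matrix $\tilde S$. For $r=1$ it is a clustering or a quantized embedding, and for $r=0$ it is a single value.

Fix $k>r$. A *loss* is any function $\ell:\Omega^k\times Q^{\binom{[k]}{r}}\to[0,1]$. For example, $\ell$ may combine the distortion $(S_{12}-\tilde S_{12})^2$ with a penalty when the modified $k\times k$ block is far from positive semidefinite. It may also be the error on the last sample of a classifier trained on the other $k-1$ with the modified similarities.

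For a tuple $\mathbf i=(i_1,\ldots,i_k)$ of distinct indices, let $x_{\mathbf i}$ be the corresponding samples and $z_{\mathbf i}$ the values of $z$ among them. For $t\ge k$, the empirical risk $\hat R_t(z)$ is the average of $\ell(x_{\mathbf i},z_{\mathbf i})$ over all such tuples in $[t]$.

A symmetric function $\tilde\psi:\Omega^r\to Q$ modifies training and test samples alike. Its risk $R(\tilde\psi)$ is its expected loss on $k$ fresh samples. Define
$$V_n=\mathbf E\min_z\hat R_n(z),\qquad V^*=\min_{\tilde\psi}R(\tilde\psi).$$
Let $\kappa$ be the probability that $x_1,\ldots,x_k$ contain a repeated point.

**Proposition 1** *The sequence $V_n$ is nondecreasing, and its limit satisfies $V_\infty\le V^*\le V_\infty+\kappa$. If $\ell$ ignores the modified values on tuples with a repeated point, then $V_\infty=V^*$.*

All proofs are deferred to the appendix. The gap $V_\infty-V_n$ measures the advantage of tailoring a modification to the training set.

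### 2.2 Labels on Samples

For $r=1$, bounding this gap is the subsampling problem for dense constraint satisfaction. Goldreich et al. [3] and Alon et al. [4] gave polynomial bounds, and Mathieu and Schudy [5] analyzed greedy extension. Barak et al. [6] treated large alphabets and semidefinite programs, and Bernasconi et al. [7] treated large $k$. The optimal rate $n^{-1/2}$ was recently obtained for maximum cut [8, 9], and for all fixed $k$ and $q$ [10].

In related work, Blanc and Valiant [11] show that corrupting a sample can be simulated by corrupting its distribution. Nenadov and Verlinde [12] study positive semidefiniteness of random submatrices.

### 2.3 Labels on Pairs

For $r=2$, each sample carries a whole row of free values. Treating the row as one label requires an alphabet of size $q^{n-1}$, and the bounds above become vacuous. Lovász and Vesztergombi [13] transfer colorings of pairs by means of graph limits, without a rate. The general quantitative results that we know use regularity lemmas and need at least exponentially many samples. We review them in Section 5.

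## 3 Generalization Bounds of Modified Similarities

### 3.1 Row-by-Row Extension

Let $z^{(n)}$ be any modification computed from the training samples. When $x_{t+1}$ arrives, keep all existing values, and choose the values that involve index $t+1$ to minimize $\hat R_{t+1}$. Call the result $z^{(t+1)}$. This is the greedy idea of [3, 5] applied to rows. It needs neither $P$ nor any future sample.

Write
$$\Delta_r(n)=C_r\,k^{r+1}(\log qn)^{(3r+1)/2}\,n^{-\gamma_r},\qquad \gamma_r=\frac1{2\cdot r!},$$
where $C_r$ depends only on $r$.

**Theorem 1 (Upper Bound on the Price of Consistency)** *Let $n\ge k>r\ge1$. For every $P$, every loss, every procedure producing $z^{(n)}$, and every $N\ge n$,*
$$\mathbf E\,\hat R_N(z^{(N)})\le \mathbf E\,\hat R_n(z^{(n)})+\Delta_r(n).$$
*Consequently $V_\infty-V_n\le\Delta_r(n)$. For matrices,*
$$V_\infty-V_n\le C_2\,k^3(\log qn)^{7/2}\,n^{-1/4}.$$

The proof rests on the fact that choosing one row is a problem of order $r-1$. For $r=2$, the cost of the best row can therefore be estimated within $\delta$ from about $\delta^{-2}$ training samples. The matrix $\tilde S$ affects this estimate only through the roughly $\delta^{-4}$ entries among those samples. This count, rather than $n^2$, controls overfitting.

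One random function can also imitate a given procedure on all losses at once.

**Corollary 1 (Modifying the Underlying Function)** *In the setting of Theorem 1, fix $P$ and the procedure. There is a random function $\tilde\psi$, independent of the samples, for which the following two laws are within total variation distance $\Delta_r(n)+\kappa$:*

- *$k$ training samples with randomly chosen distinct indices, together with their values under $z^{(n)}$;*
- *$k$ fresh samples, together with their values under $\tilde\psi$.*

This is an analogue for pairs and tuples of the simulation in [11].

### 3.2 A Matching Lower Bound

The rate $n^{-1/2}$ for labels on samples does not extend to matrices.

**Theorem 2 (Lower Bound on the Price of Consistency)** *Let $r=2$, $k=3$ and $q=2$. There are constants $c,C>0$ and a single loss, depending on the samples only through their class labels and similarities, with the following property. For every $n\ge3$, there are $\Omega$, $P$ and a symmetric $\psi:\Omega^2\to[-1,1]$ such that*
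$$V_\infty-V_n\ge c\,n^{-1/4}(\log n)^{-C}.$$

The bound passes to larger $k$ and $q$ by ignoring the extra samples and merging values. As $N\to\infty$ it constrains every extension method, including one that sees all test samples in advance and revises the training entries.

The construction memorizes the training set in about $\sqrt n$ blocks of about $\sqrt n$ bits. The row of each sample holds an encoded copy of its block, together with a proof that the sample is listed there. The division into blocks follows the Merlin–Arthur protocol of Aaronson and Wigderson [14]. The rows are checked using short probabilistically checkable proofs [15, 16].

## 4 Inductive Modification

The row-by-row extension lets earlier test samples influence later ones. We now remove this dependence for $r=2$. An *inductive rule* has three randomized stages:

1. A summary is drawn from the training similarities.
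2. Each test sample receives a code, drawn from the summary and the similarities among itself and the training samples.
3. Each pair of test samples receives a value in $Q$. It is drawn, symmetrically in the pair, from the summary, the two codes, and the similarities among the pair and the training samples.

All draws use independent randomness. The rule thus defines a randomized similarity function, whose risk is its expected loss on $k$ test samples.

**Theorem 3 (Learning a Modified Similarity Function)** *Suppose that similarities take values in a fixed finite set and that $\ell$ depends on the samples only through their similarities. Let $0<\epsilon<1$ and*
$$n\ge5k^9\lceil 8\epsilon^{-2}\log q\rceil^4 .$$
*Then a single inductive rule with $n$ training samples has risk at most $V_n+\epsilon\le V^*+\epsilon$ for every $\Omega$, $P$ and $\psi$.*

The proof is independent of Theorem 1. It nests three entropy-increment arguments of the kind used in [11, 17, 18]. Rules of this form are related to the local repairs of Austin and Tao [19], who require exact satisfaction of a hereditary property and do not obtain polynomial bounds.

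## 5 Similarities as Graphs

Chen et al. [1] also asked which techniques transfer between similarity-based and graph-based learning. Theorem 1 gives one such transfer.

A *coloring* assigns a color to each $r$-subset of $[N]$, so a graph is a two-coloring with $r=2$. The distance between two colorings is the fraction of subsets on which they differ. A *property* is a nonempty set of colorings. An *$\epsilon$-tester with $k$ vertices* sees $k$ random distinct vertices and the colors among them. It accepts members with probability at least $2/3$, and accepts colorings at distance more than $\epsilon$ from the property with probability at most $1/3$. For graph properties invariant under isomorphism, an adaptive tester with $m$ queries gives such a tester with $2m$ vertices [20].

Fischer and Newman [21] proved that one can estimate the distance to every testable graph property, with a tower-type loss. Hoppen et al. [22] reduced the loss for hereditary properties. Gishboliner, Kushnir and Shapira [23] obtained an exponential loss for hereditary properties and a doubly exponential loss in general, and left a polynomial loss open. For hypergraphs, Joos et al. [24] proved the qualitative statement using hypergraph regularity.

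A property is *nondeterministically testable* if it is obtained from a testable property by merging colors. Such graph properties are testable [13], with a tower-type bound in [25] and a triply exponential bound in [26]. The next theorem makes all of these losses polynomial.

**Theorem 4 (Testing Implies Estimation with Polynomial Loss)** *Fix $r\ge1$, and let $k\ge r$ and $0<\epsilon\le1/2$. Let $\mathcal Q$ be a property of $Q$-colorings that has an $\epsilon$-tester with $k$ vertices. Let $\phi$ be any map on $Q$, and let $\mathcal P=\{\phi\circ H:H\in\mathcal Q\}$. Then the distance from any coloring $G$ to $\mathcal P$ can be estimated within $2\epsilon$, with probability at least $2/3$, from the colors among*
$$\tilde O\big((k^{r+1}/\epsilon)^{2\cdot r!}\big)$$
*random vertices. For graphs this is $\tilde O(k^{12}/\epsilon^4)$. Here $\tilde O$ hides a constant and a power of $\log(kq/\epsilon)$, both depending only on $r$.*

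Taking $\phi$ to be the identity gives the polynomial form of the Fischer–Newman theorem. General $\phi$ gives nondeterministic testing. The directed certificates of [13] are covered by storing the colors of both orientations in one value. The theorem does not require invariance under isomorphism, and $k$ may depend on $N$.

## 6 Conclusions and Some Open Questions

For bounded losses on small groups, every finite-valued modification of a similarity matrix extends to test samples at a polynomially small price. The worst-case price is $n^{-1/4}$ up to logarithms, compared with $n^{-1/2}$ for labels on samples.

Several gaps remain. Theorem 3 gives the rate $n^{-1/8}$, and we do not know whether inductive rules can reach $n^{-1/4}$. We do not claim that the powers of $k$, or the exponents for $r\ge3$, are optimal. Our rules are not computationally efficient in general. Lastly, a constraint such as positive semidefiniteness enters only as a penalty on small blocks, so the theorems do not enforce it on the whole extended matrix.

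## Appendix

We use McDiarmid's inequality, the maximal inequality for sub-Gaussian variables, and Pinsker's inequality in their standard forms [27].

**Proof of Proposition 1:** The value $\hat R_{n+1}(z)$ is the average of the empirical risks of the restrictions of $z$ to $n$ indices, so $V_n\le V_{n+1}$. Restricting an optimal function to the sample gives $V_n\le V^*$.

Now take an optimal $z$ on $N$ samples. Almost surely, for large $N$, every point of positive probability occurs. For each such point choose one occurrence uniformly and independently. Let $\tilde\psi$ copy $z$ on the chosen occurrences, and define it arbitrarily elsewhere.

For a tuple $\omega\in\Omega^k$ of distinct such points, the mean loss of $\tilde\psi$ at $\omega$ equals the average loss of $z$ over the index tuples with $x_{\mathbf i}=\omega$. For a tuple with a repeat, these two quantities differ by at most $1$, and under the last hypothesis they are equal. The fraction of index tuples with $x_{\mathbf i}=\omega$ converges almost surely to $P^k(\omega)$. Hence $\liminf_N\min_z\hat R_N(z)\ge V^*-\kappa$, with $\kappa$ omitted under the last hypothesis. Fatou's lemma finishes the proof. ∎

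### The Upper Bound

We prove $V_\infty-V_n\le\Delta_r(n)$ by induction on $r$, for all $\Omega$, $P$, $k$ and $\ell$ together.

Let $r=0$. Changing one sample changes $\hat R_n(a)$ by at most $k/n$, for each $a\in Q$. So $R(a)-\hat R_n(a)$ is centered and sub-Gaussian with variance proxy $k^2/(4n)$, and
$$V_\infty-V_n\le\mathbf E\max_a\big(R(a)-\hat R_n(a)\big)\le k\sqrt{\frac{\log q}{2n}}.$$

Now let $r\ge1$, and assume the bound for order $r-1$. Averaging $\ell$ over permutations of $[k]$ changes no risk, so we assume that $\ell$ is symmetric.

Let $z$ be a modification on an index set $A$ of size $t\ge k$. A *row* $u$ assigns a value to each $(r-1)$-subset of $A$. For $x\in\Omega$ define
$$g_{A,z}(x)=\min_u\ \operatorname*{avg}_{\mathbf j}\ \ell\big((x_{\mathbf j},x),(z_{\mathbf j},u_{\mathbf j})\big).$$
Here $\mathbf j$ ranges over the $(k-1)$-tuples of distinct indices in $A$, and $u_{\mathbf j}$ supplies the values on subsets that contain the new sample.

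Given $x_1,\ldots,x_{2t}$, let $\mathcal F$ be the set of all $g_{A,z}$ with $A\subset[2t]$ and $|A|=t$. This set of functions is unchanged when the $2t$ samples are permuted. Put $\lambda=\log qt\ge1$ and $B=Ck^r\lambda^{(3r-2)/2}$, where $C\ge1$ is a sufficiently large constant depending only on $r$.

**Lemma 1 (Short Descriptions)** *For each integer $L$ with $k\le L\le t$, there are at most $(2tq)^{L^r}$ functions $\Omega\to[0,1]$ such that every $g\in\mathcal F$ is within $\rho(L)=BL^{-\gamma_{r-1}}$ of one of them at all of $x_1,\ldots,x_{2t}$.*

**Proof:** Fix $A$, $z$ and $x$. Consider an auxiliary problem of order $r-1$ with group size $k-1$, whose sample space is $A$ with the uniform distribution. Its loss is the summand defining $g_{A,z}(x)$ when $\mathbf j$ has distinct entries, and zero otherwise.

By Proposition 1, the limiting value of this problem is $(1-\kappa')g_{A,z}(x)$. Here $\kappa'$ is its probability of a repeat, and $\kappa'\le\min(1,k^2/t)\le k/\sqrt L$.

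Draw $j_1,\ldots,j_L$ independently and uniformly from $A$, and let $Y(x)$ be the least empirical risk of the auxiliary problem on this sample. The induction hypothesis gives
$$|\mathbf EY(x)-g_{A,z}(x)|\le\Delta_{r-1}(L)+k/\sqrt L.$$
Changing one draw changes $Y(x)$ by at most $k/L$. By McDiarmid's inequality and a union bound, with probability at least $1/2$,
$$|Y(x_i)-\mathbf EY(x_i)|\le k\sqrt{\frac{\log 8t}{2L}}\quad\text{for all }i\le2t.$$
Since $\gamma_{r-1}\le1/2$, some outcome of the draws has total error at most $\rho(L)$.

The function $Y$ is determined by $j_1,\ldots,j_L$ and the values of $z$ among these indices. There are at most $(2t)^Lq^{L^r}\le(2tq)^{L^r}$ possibilities. ∎

**Lemma 2 (Uniform Convergence of Row Costs)** *For a constant $C'$ depending only on $r$,*
$$D_t:=\mathbf E\max_z\Big[\mathbf E_{x\sim P}\,g_{[t],z}(x)-\frac1t\sum_{i\le t}g_{[t],z}(x_i)\Big]\le C'k^r\lambda^{(3r+1)/2}\,t^{-\gamma_r}.$$

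**Proof:** Note that $\gamma_r=\gamma_{r-1}/r$. If $t^{1/r}<k$, then $kt^{-\gamma_r}\ge1$ and the claim is trivial. Assume $t^{1/r}\ge k$.

Use $x_{t+1},\ldots,x_{2t}$ as a ghost sample, and enlarge the class to $\mathcal F$. Swapping $x_i$ with $x_{t+i}$ preserves both $\mathcal F$ and the joint law of the samples. Hence, for independent random signs $\sigma_i$,
$$D_t\le\mathbf E\max_{g\in\mathcal F}\frac1t\sum_{i\le t}\sigma_i\big(g(x_{t+i})-g(x_i)\big).$$

Condition on the samples and apply chaining. Let $L_j=2^jk$ for $0\le j\le J$, where $J$ is the largest index with $L_J\le t^{1/r}$. Let $g_j$ be the approximation of $g$ given by Lemma 1 at $L_j$, and let $g_{-1}=0$.

On the $2t$ points, $|g_j-g_{j-1}|\le3\rho(L_j)$. For $j=0$ this holds because $\rho(k)\ge1$. There are at most $(2tq)^{2L_j^r}$ such differences. By the maximal inequality, level $j$ contributes at most
$$12\rho(L_j)\sqrt{\frac{L_j^r\log 2tq}{t}}\le12B\sqrt{\log 2tq}\;t^{-\gamma_r},$$
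because $L^{r/2-\gamma_{r-1}}$ is nondecreasing in $L$. The remainder $g-g_J$ contributes at most $2\rho(L_J)\le3Bt^{-\gamma_r}$. There are $O(\lambda)$ levels, and the bound follows. ∎

**Proof of Theorem 1:** Write $z=z^{(t)}$ and $g=g_{[t],z}$. A fraction $k/(t+1)$ of the tuples in $[t+1]$ contain the new index, so
$$\hat R_{t+1}(z^{(t+1)})-\hat R_t(z)=\frac{k}{t+1}\big(g(x_{t+1})-\hat R_t(z)\big).\tag{1}$$

To bound $g(x_i)$ for $i\le t$, use the row with $u(e)=z(e\cup\{i\})$ whenever $i\notin e$. A tuple $\mathbf j$ that avoids $i$ then contributes the loss of $z$ on $(\mathbf j,i)$, and only a fraction $(k-1)/t$ of the tuples contain $i$. Averaging over $i$ gives
$$\frac1t\sum_{i\le t}g(x_i)\le\hat R_t(z)+\frac kt.$$

Since $x_{t+1}$ is independent of $z$ and the earlier samples, the expectation of (1) is at most $\frac kt(D_t+\frac kt)$. Sum over $t\ge n$, using Lemma 2 and the estimate
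$$\sum_{t\ge n}t^{-1-\gamma}(\log qt)^b=O_{\gamma,b}\big(n^{-\gamma}(\log qn)^b\big).$$
This proves the first claim. Taking $z^{(n)}$ optimal and letting $N\to\infty$ gives $V_\infty-V_n\le\Delta_r(n)$, which closes the induction. ∎

**Proof of Corollary 1:** Let $\nu_0$ be the first law, and let $\nu_{\tilde\psi}$ be the second law for a fixed function $\tilde\psi$. For every loss $\ell$,
$$\min_{\tilde\psi}\nu_{\tilde\psi}(\ell)-\nu_0(\ell)\le V^*-V_n\le\Delta_r(n)+\kappa.$$
The losses form a finite-dimensional cube, and there are finitely many functions $\tilde\psi$. By the minimax theorem, one mixture of functions satisfies the bound for all $\ell$ simultaneously. This is the claimed bound on total variation. ∎

### The Lower Bound

We need the following form of the short assignment testers of Dinur, which build on the work of Ben-Sasson and Sudan [16].

**Lemma 3** [15, Section 9] *There is a constant $c_0>0$ with the following property. Every satisfiable Boolean circuit of size $s$ has an associated list of at most $s\log^{O(1)}s$ constraints, each on $O(1)$ bits, over its inputs and some auxiliary variables. Every accepted input extends to an assignment that satisfies all constraints. Any assignment whose input part is at relative Hamming distance $\delta$ from the set of accepted inputs violates at least a fraction $c_0\delta$ of them.*

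Let $\mu(s)=\mathbf E|\sigma_1+\cdots+\sigma_s|$ for independent random signs. Comparing second and fourth moments gives $\mu(s)\ge\sqrt{s/3}$. The difference $\mu(s+1)-\mu(s)$ is the probability that $s$ signs sum to zero, which is at least $1/\sqrt{2s}$ for even $s\ge2$. Therefore, for odd $s$ and $0\le d\le s$,
$$\mu(s-d)\le\mu(s)-\frac{d}{2\sqrt{2s}}.\tag{2}$$

**Proof of Theorem 2:**

*The loss.* Let $Q=\{\pm1\}$. There are five classes: clients, probes, and three kinds of cells, called code, key and free. Suppose that $(x,y,w)$ consists of a client, a cell and a probe, in that order. Writing $s$ and $\tilde s$ for the original and modified similarities, define the gain
$$\tilde s_{xw}\,s_{yw}\,v+I_{\{y\text{ is a code cell}\}}\,\tilde s_{xy}\,s_{xw}\,\tilde s_{yw},$$
where $v=s_{xy}$ if $y$ is a key cell and $v=\tilde s_{xy}$ otherwise. Every other triple has gain zero. The loss is $1/2$ minus a quarter of the gain. By Proposition 1, $V_\infty=V^*$.

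*A code.* Put $L=\lceil10^4\sqrt n\rceil$. On $\mathbb R^m$ we use the inner product $\langle u,u'\rangle=\frac1m\sum_iu_iu'_i$ and its norm. Let $\Gamma(\theta)=(-1)^{T\theta}$ for $\theta\in\{0,1\}^L$, where $T$ is an $m\times L$ binary Toeplitz matrix.

For random $T$ and $\theta\neq0$, the vector $T\theta$ is uniform modulo $2$. Hoeffding's inequality and a union bound therefore give a choice of $T$, with $L\le m=O(L)$, such that
$$\langle\Gamma(\theta),\Gamma(\theta')\rangle\le0.01\quad\text{whenever }\theta\ne\theta'.$$
By fast multiplication, $\Gamma$ has a circuit of size $L\log^{O(1)}L$. With $|\theta|$ denoting the Hamming weight, define
$$\mathcal C_j=\{\Gamma(\theta):\theta_j=1,\ |\theta|\le L/100\}.$$
Let $\delta_j(u)$ be the relative Hamming distance from $u$ to $\mathcal C_j$.

*A system of equations.* Apply Lemma 3 to the circuit that accepts $(u',\xi,\theta,\theta')$ exactly when
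$$u'=\Gamma(\theta),\quad\xi=\Gamma(\theta'),\quad|\theta|\le L/100,\quad|\theta'|=1,\quad\theta'\le\theta.$$
Repeat the list, if necessary, so that its length $M_0$ is at least $m$. Regard all variables as signs, and make three changes.

1. Replace each constraint by $O(1)$ not-all-equal constraints on three literals, using new auxiliary variables and one variable that will be fixed to $1$. Replace each of these by the three equations stating that two of its literals differ. Two of the three hold if the not-all-equal constraint is satisfied, and none hold otherwise.
2. Add variables $u_1,\ldots,u_m$, with $D=\lceil M_0/m\rceil$ copies of each equation $u_i=u'_i$.
3. Let $M_1$ be $mD$ plus twice the number of not-all-equal constraints. If $M_1$ is even, add the equation stating that the constant variable equals itself, and increase $M_1$ by one.

The resulting system has $M=\Theta(M_0)$ equations, so $M\le L\log^{O(1)}L$, and at most $M_1$ of them can hold. Write equation $e$ as $v_y=\pm v_{y'}$, and put $f_e(v)=(v_y\pm v_{y'})/2$. Then $|f_e(v)|$ indicates whether it holds.

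The *code* variables are the $u_i$. The *key* variables are the entries of $\xi$ and the constant variable. All other variables are *free*. *Key $j$* is the setting in which $\xi=\Gamma(e_j)$, for the $j$th unit vector $e_j$, and the constant variable is $1$.

Under key $j$, every $u\in\mathcal C_j$ extends to an assignment satisfying exactly $M_1$ equations. Conversely, if an assignment with key $j$ satisfies $M_1-d$ equations, then
$$d\ge c_1M\delta_j(u)\tag{3}$$
for an absolute constant $c_1>0$. To see this, note that an accepted input either has its first block in $\mathcal C_j$, or has a second block that differs from $\Gamma(e_j)$ in at least $m/3$ places. The input has length at most $4m$, so the assignment's input part is at relative distance at least $\delta_j(u')/12$ from every accepted input. By Lemma 3, this accounts for at least $c_0M_0\delta_j(u')/12$ of the deficit $d$. Each disagreement between $u$ and $u'$ accounts for a further $D$. The triangle inequality gives (3).

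*The distribution and the similarity.* A sample is a client, a cell or a probe, each with probability $1/3$.

- A client is a uniform pair $x=(b,j)\in[L]^2$. We call $b$ its block.
- A cell is a variable $y$, drawn with probability $d_y/(2M)$, where $d_y$ is its number of occurrences. The code cells have equal probabilities, with total $\alpha=mD/(2M)=\Theta(1)$.
- A probe is $w=(\sigma,\tau,a)$ with independent parts. The vectors $\sigma\in\{\pm1\}^M$ and $\tau\in\{\pm1\}^L$ are uniform, and $a\in\{0,1\}$ has mean $\eta$, to be chosen below.

Set $\psi(x,w)=a\tau_b$. For a key cell $y$, let $\psi(x,y)$ be its value under key $j$. Let $\psi(y,w)$ be $2/d_y$ times the coefficient of $v_y$ in $\sum_e\sigma_ef_e(v)$. Extend $\psi$ symmetrically, and set it to zero elsewhere. Then $|\psi|\le1$, and
$$\mathbf E_y\,\psi(y,w)v_y=\frac1M\sum_e\sigma_ef_e(v).$$

A function $\tilde\psi$ gives each client $x=(b,j)$ an assignment $v_x$, which has key $j$ and equals $\tilde\psi(x,\cdot)$ on the other cells. Let $u_x$ be its code part. For the $i$th code cell $y_i$, let
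$$U_b(i)=\mathbf E[\tau_b\,\tilde\psi(y_i,w)\mid a=1].$$
The mean gain of $x$ over cells and probes is
$$W_x=\frac1M\,\mathbf E_w\Big[\tilde\psi(x,w)\sum_e\sigma_ef_e(v_x)\Big]+\alpha\eta\,\langle U_b,u_x\rangle,\tag{4}$$
and $R(\tilde\psi)=\frac12-\frac1{108}\mathbf E_xW_x$.

*Every function has small gain.* Put $\delta_x=\delta_j(u_x)$ and $\bar\delta=\mathbf E_x\delta_x$. By (2) and (3), the first term of (4) is at most
$$\frac{\mu(M_1)}{M}-\frac{c_2\delta_x}{\sqrt M}$$
for an absolute constant $c_2\in(0,1]$.

Bessel's inequality gives $\sum_bU_b(i)^2\le1$ for each $i$, so $\mathbf E_b\|U_b\|^2\le1/L$. Let $u_x^*$ be a point of $\mathcal C_j$ nearest to $u_x$, so that $\|u_x-u_x^*\|=2\sqrt{\delta_x}$.

Each codeword lies in at most $L/100$ of the sets $\mathcal C_j$, and distinct codewords have inner product at most $0.01$. Hence $\|\mathbf E_ju^*_{(b,j)}\|^2\le0.02$ for every $b$. By the Cauchy–Schwarz inequality,
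$$\mathbf E_x\langle U_b,u_x\rangle\le\frac{0.15+2\sqrt{\bar\delta}}{\sqrt L}.$$

Choose $\eta=\frac{c_2}{20}\sqrt{L/M}$. Then
$$2\alpha\eta\sqrt{\bar\delta/L}-\frac{c_2\bar\delta}{\sqrt M}\le\frac{\alpha^2\eta^2\sqrt M}{c_2L}\le\frac{0.05\,\alpha\eta}{\sqrt L}.$$
So every $\tilde\psi$ satisfies
$$\mathbf E_xW_x\le\frac{\mu(M_1)}M+\frac{0.2\,\alpha\eta}{\sqrt L}.\tag{5}$$

*The training set admits a larger gain.* Call block $b$ *full* if more than $L/100$ training samples are clients in that block. If $b$ is not full, let $\theta_b$ be the indicator vector of those $j$ for which $(b,j)$ was sampled. If $b$ is full, let $\theta_b=0$.

Give a sampled client $x=(b,j)$ the code part $\Gamma(\theta_b)$, or $\Gamma(e_j)$ if its block is full. Extend this to an assignment $v_x$ satisfying $M_1$ equations. With $\operatorname{sgn}0=1$, set
$$\tilde\psi(x,w)=\operatorname{sgn}\sum_e\sigma_ef_e(v_x),\qquad\tilde\psi(y_i,w)=\operatorname{sgn}\sum_b\tau_b\Gamma(\theta_b)_i.$$
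The first term of (4) then equals $\mu(M_1)/M$. By symmetry, $U_b=\Gamma(\theta_b)\,\mu(L)/L$.

Condition on which samples are clients, cells and probes, and on the values of the clients. This fixes $\tilde\psi$, while the cells and probes remain independent with their original laws. So (4) is also the conditional mean gain of each training triple of the right type.

By Markov's inequality, the client of such a triple lies in a full block with probability at most $100(1+n/L)/L\le0.011$. The mean gain of the triple is therefore at least
$$\frac{\mu(M_1)}M+(1-0.022)\,\alpha\eta\,\frac{\mu(L)}L\ge\frac{\mu(M_1)}M+\frac{0.5\,\alpha\eta}{\sqrt L}.$$

Comparing with (5) gives
$$V^*-V_n\ge\frac{0.3\,\alpha\eta}{108\sqrt L}.$$
The right side is at least a constant times $M^{-1/2}$, and $M=O(\sqrt n\log^{O(1)}n)$. ∎

### The Inductive Rule

**Proof of Theorem 3:** Write $S_I$ for the similarities among the samples indexed by $I$. A rule determines a vector that lists its expected loss for each possible value of $S_{[n+k]}$. These vectors form a bounded convex set in finite dimension, since the summary can record a random choice of rule. Both the risk and $V_n$ are linear in the law of $S_{[n+k]}$. By the minimax theorem, it suffices to find, for each finite mixture of instances $(\Omega,P,\psi)$, a rule whose average risk exceeds the average of $V_n$ by at most $\epsilon/2$.

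Fix such a mixture. Draw $S_{[n]}$ from it, and let $z$ be a uniformly random minimizer of $\hat R_n$. The joint law of $(S_{[n]},z)$ is invariant under permutations of the indices. So for any fixed set $K$ of $k$ indices, $\mathbf E\,\ell(S_K,z_K)$ equals the average of $V_n$.

Take disjoint sets $A,B,C\subset[n]\setminus K$ of sizes $a,b,c$, and let $D$ be their union. Let $\pi$ list the values of $z$ on the pairs in $A\cup B$ that meet $A$. For $i\notin D$, let $w_i$ list the values of $z$ between $i$ and $A$. For distinct $i,j\notin D$, define the conditional entropies
$$\begin{aligned}
h_0(a,b,c)&=H(\pi\mid S_D),\\
h_1(a,b,c)&=H(w_i\mid\pi,S_{D\cup\{i\}}),\\
h_2(a,b,c)&=H(z_{ij}\mid\pi,w_i,w_j,S_{D\cup\{i,j\}}).
\end{aligned}$$
By invariance, they depend only on the sizes.

Our rule uses $|D|$ training samples. It draws the summary, the codes and the pair values from the three conditional laws above, with a fixed default on conditions of probability zero. Invariance makes the third law symmetric in $i$ and $j$.

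Compare the true law of $(S_{D\cup K},\pi,w_K,z_K)$ with the law produced by the rule when $K$ indexes the test samples. The two have the same marginal on $S_{D\cup K}$. The Kullback–Leibler divergence of the first from the second is
$$h_0+kh_1+\tbinom k2h_2-H(\pi,w_K,z_K\mid S_{D\cup K}).$$

Expand the last entropy by the chain rule. The term for $\pi$ equals $h_0(a,b,c+k)$. For the term of $w_i$, move $K\setminus\{i\}$ into $B$. For the term of $z_{ij}$, move $K\setminus\{i,j\}$ into $A$. Each move only adds conditioning, so
$$H(\pi,w_K,z_K\mid S_{D\cup K})\ge h_0(a,b,c+k)+k\,h_1(a,b+k-1,c)+\tbinom k2h_2(a+k-2,b,c).$$

Let $\beta=\lceil8\epsilon^{-2}\log q\rceil$, and put $a_0=k^3\beta$, $b_0=k^5\beta^2$ and $c_0=2k^9\beta^4$. Then $a_0+b_0+c_0+k\le n$. Average the divergence over $0\le a<a_0$, $0\le b<b_0$ and $0\le c<c_0$. The three differences telescope in $c$, $b$ and $a$, respectively. The entropies are nonnegative and satisfy
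$$h_0\le a_0(a_0+b_0)\log q,\qquad h_1\le a_0\log q,\qquad h_2\le\log q.$$
Hence the average divergence is at most
$$\Big(\frac{ka_0(a_0+b_0)}{c_0}+\frac{k^2a_0}{b_0}+\frac{k^3}{a_0}\Big)\log q\le\frac{3\epsilon^2}8.$$
For some choice of $(a,b,c)$, Pinsker's inequality then bounds the total variation distance by $\epsilon/2$. Since $0\le\ell\le1$, the corresponding rule has the required average risk. ∎

### Distance Estimation

**Proof of Theorem 4:** Let $K=sk$, where $s=O(\log(1/\epsilon))$ is a sufficiently large odd integer. Choose $n\ge20K^2$ so that
$$\Delta_r(n)+\frac K{\sqrt n}+\frac{2K^2}n\le\frac\epsilon2,$$
where $\Delta_r$ is taken with group size $K$. Some $n$ of the stated size satisfies this. If $N\le n$, read all of $G$. Otherwise, let $P$ be uniform on $[N]$.

Split $K$ samples into $s$ blocks, run the tester on each, and take the majority. A block with a repeated vertex counts as a rejection, which happens with probability at most $1/40$. On members of $\mathcal Q$, and on colorings at distance more than $\epsilon$ from $\mathcal Q$, the majority errs with probability at most $\epsilon/4$.

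Define the loss by letting $2\ell$ be the sum of two terms:

- the indicator that $x_1,\ldots,x_r$ are distinct and $\phi(z([r]))\ne G(\{x_1,\ldots,x_r\})$;
- the probability that the majority rejects when shown the colors $z$.

Let $d$ be the distance from $G$ to $\mathcal P$. A member of $\mathcal Q$ whose image attains $d$ shows that $2V^*\le d+\epsilon/4$.

Conversely, let $H$ be any coloring. If $H$ is within $\epsilon$ of $\mathcal Q$, then the first term has mean at least $d-\epsilon-r^2/N$. Otherwise the second term has mean at least $1-\epsilon/4\ge d-\epsilon$. Thus $|2V^*-d|\le\epsilon+r^2/N$.

Sample $n$ vertices and output $2\min_z\hat R_n(z)$, which depends on $G$ only through the colors among them. Proposition 1 and Theorem 1 give $0\le V^*-V_n\le\Delta_r(n)+K^2/N$. By McDiarmid's inequality, $\min_z\hat R_n(z)$ is within $K/\sqrt n$ of $V_n$ with probability at least $1-2e^{-2}>2/3$. On that event, the choice of $n$ bounds the total error by $2\epsilon$. ∎

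## References

[1] Y. Chen, E. K. Garcia, M. R. Gupta, L. Cazzanti, and A. Rahimi, "Similarity-based classification: Concepts and algorithms," University of Washington, Tech. Rep. UWEETR-2008-0005, 2008.

[2] G. Wu, E. Y. Chang, and Z. Zhang, "An analysis of transformation on non-positive semidefinite similarity matrix for kernel machines," University of California, Santa Barbara, Tech. Rep., 2005.

[3] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, vol. 45, 1998.

[4] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Computer and System Sciences*, vol. 67, 2003.

[5] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: Go greedy," in *Proc. SODA*, 2008.

[6] B. Barak, M. Hardt, T. Holenstein, and D. Steurer, "Subsampling mathematical relaxations and average-case complexity," in *Proc. SODA*, 2011.

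[7] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta, "A subsampling theorem for constraint satisfaction problems with large arity," arXiv:2608.00203, 2026.

[8] I. Bender and R. Krauthgamer, "Optimal sample complexity for Max-Cut," arXiv:2611.03205, 2026.

[9] S. He, "Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound," arXiv:2611.00682, 2026.

[10] X. Bei and W. Wu, "The optimizer's windfall: Bounding hindsight gain under random restrictions," arXiv:2611.03468, 2026.

[11] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," in *Proc. STOC*, 2025.

[12] R. Nenadov and L. Verlinde, "Positive semidefiniteness of random submatrices," arXiv:2611.25662, 2026.

[13] L. Lovász and K. Vesztergombi, "Non-deterministic graph property testing," *Combinatorics, Probability and Computing*, vol. 22, 2013.

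[14] S. Aaronson and A. Wigderson, "Algebrization: A new barrier in complexity theory," *ACM Trans. Computation Theory*, vol. 1, 2009.

[15] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[16] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Computing*, vol. 38, 2008.

[17] T. Tao, "Szemerédi's regularity lemma revisited," *Contributions to Discrete Mathematics*, vol. 1, 2006.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[19] T. Austin and T. Tao, "Testability and repair of hereditary hypergraph properties," *Random Structures & Algorithms*, vol. 36, 2010.

[20] O. Goldreich and L. Trevisan, "Three theorems regarding testing graph properties," *Random Structures & Algorithms*, vol. 23, 2003.

[21] E. Fischer and I. Newman, "Testing versus estimation of graph properties," *SIAM J. Computing*, vol. 37, 2007.

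[22] C. Hoppen, Y. Kohayakawa, R. Lang, H. Lefmann, and H. Stagni, "On the query complexity of estimating the distance to hereditary graph properties," *SIAM J. Discrete Mathematics*, vol. 35, 2021.

[23] L. Gishboliner, N. Kushnir, and A. Shapira, "Testing versus estimation of graph properties, revisited," in *Proc. APPROX/RANDOM*, 2023.

[24] F. Joos, J. Kim, D. Kühn, and D. Osthus, "A characterization of testable hypergraph properties," in *Proc. FOCS*, 2017.

[25] L. Gishboliner and A. Shapira, "Deterministic vs non-deterministic graph property testing," *Israel J. Mathematics*, vol. 204, 2014.

[26] M. Karpinski and R. Markó, "Complexity of nondeterministic graph parameter testing," arXiv preprint, 2014.

[27] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford: Oxford University Press, 2013.
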